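# Bi-sparse blind deconvolution with random filters: efficient recovery and a matching low-degree lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-sparse blind deconvolution asks for a filter $h\in\mathbb R^\mu$ with $s$ taps and a $\sigma$-sparse signal $b\in\mathbb R^n$, given $h*(Qb)$. Hierarchical thresholding succeeds once $\mu$ is of order $s\sigma$, although there are only $s+\sigma$ unknown values. We study this gap for an i.i.d. Gaussian matrix $Q$ and a Bernoulli–Gaussian filter with $s$ taps on average. Up to logarithmic factors, the critical length is
$$s+\sigma+\min\{s^2,\sigma^2,n\}.$$
Above it, a polynomial-time algorithm recovers the filter and any fixed signal with high probability, provided that $s$ and the signal-to-noise ratio are at least polylogarithmic. Below $\min\{s^2,\sigma^2,n\}$, and for a random sparse signal, no polynomial of polylogarithmic degree can detect that the observation depends on $Q$, even without noise. In this low-degree sense, the rate $s\sigma$ is optimal when $s\approx\sigma$ and $n\ge\sigma^2$. When one sparsity is at most the square root of the other, our algorithm attains the rate $s+\sigma$ up to logarithms.

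## I. Introduction

In *blind deconvolution*, one observes the circular convolution
$$[h*x]_i=\sum_{k\in[\mu]}h_kx_{i-k},\qquad [\mu]=\mathbb Z/\mu\mathbb Z,$$
and seeks both factors. In wireless communication, $x$ is the transmitted sequence and $h$ lists the delays and gains of the propagation paths. In the *bi-sparse* problem there are only $s$ paths, and $x=Qb$ encodes a $\sigma$-sparse signal $b\in\mathbb R^n$ with a known matrix $Q$.

**Beyond hierarchical sparsity.** Flinth, Roth, Groß, Eisert and Wunder [1] treat $h\otimes b$ as a hierarchically sparse vector and recover it by hierarchical hard-thresholding pursuit (HiHTP). Ignoring logarithms, their guarantee needs $\mu\gtrsim s^2\sigma$. Their simulations, with Gaussian $Q$ and random filters, suggested $s\sigma$, and this was later proved in [2]. Identifiability results [3], [4] point to $s+\sigma$ instead. The authors of [1] accept this loss in exchange for an efficient projection step. We ask how much of the loss is needed for efficiency.

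For Gaussian $Q$ and Bernoulli–Gaussian filters, the answer is in general neither $s\sigma$ nor $s+\sigma$. Either factor can be estimated roughly without knowing the other. For the signal this takes length $\min\{\sigma^2,n\}$. For the filter it takes length $s^2$, because the observation carries a noisy copy of the autocorrelation of $h$. One rough estimate is enough to finish with length $s+\sigma$. We also prove that low-degree polynomial tests fail below these lengths, however they combine the two sources of information.

**Previous work.** Additive rates are known when both factors lie in known subspaces [5]. With a known filter subspace and a sparse signal, $\ell_1$-minimization gives the product rate [6]. For two sparse factors, Lee, Li, Junge and Bresler [7] reach an additive rate. They assume random dictionaries, spectral flatness and a dominant entry in each factor, and they implement one projection heuristically. Related results use unstructured Gaussian measurements and dominant entries [8], or nested measurements [9]. Eisenmann et al. [10] prove local convergence and describe efficient near-minimal recovery without an initialization as largely open.

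Our algorithm borrows several ideas. The estimate of the signal adapts spectral initializations for phase retrieval [11], [12]. The estimate of the filter intersects shifted difference sets, as in crystallographic superposition methods [13] and in the algorithm of Jaganathan, Oymak and Hassibi [14]. The latter starts from the extreme lags of an aperiodic autocorrelation, which have no cyclic counterpart, and its noisy version covers sparsity $\mu^{1/4-\epsilon}$. The refinement solves linearized convex problems, as in [15].

Quadratic computational barriers are known for sparse phase retrieval with independent samples [16], [17]. They do not apply here, since a sparse filter couples all frequencies, and for $s^2\ll\mu$ this coupling removes the barrier. We work in the low-degree framework [18], [19]. Lemma IV.1 is modelled on the use of additive Gaussian noise by Schramm and Wein [20]. Lemma IV.2 is a Ward identity, derived from the classical cumulant expansion (see, e.g., [21]).

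**Outline.** Sec. II states and discusses the results. Secs. III and IV contain the proofs. Sec. V treats several users.

## II. Main Result

We observe $Q$ and
$$y=h*(Qb)+w\in\mathbb R^\mu,$$
where $b\in\mathbb R^n$ is a $\sigma$-sparse unit vector. Put $L=\log(e\mu n)$.

**Random model.** The entries of $Q\in\mathbb R^{\mu\times n}$ are $\mathcal N(0,1/\mu)$, and those of the noise $w$ are $\mathcal N(0,\zeta^2/\mu)$ with $\zeta\ge0$. For an integer $1\le s\le\mu$, the filter is
$$h_k=\xi_k\gamma_k/\sqrt s,\qquad \xi_k\sim\mathrm{Bernoulli}(s/\mu),\quad\gamma_k\sim\mathcal N(0,1).$$
All these variables are independent, and $s,\sigma,\zeta$ are known. Up to normalization and the random number of taps, $Q$ and $h$ are drawn as in the experiments of [1].

**Theorem II.1.** *There are universal constants $c,C$ with the following property. Let $s\ge L^4$, $\zeta\le L^{-c}$ and*
$$\mu\ge L^c\left(s+\sigma+\min\{s^2,\sigma^2,n\}\right).\tag{1}$$
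*For every fixed $\sigma$-sparse unit vector $b$, with probability at least $1-C/L$, the iterates of Algorithm 1 satisfy*
$$\|h^t\otimes b^t-h\otimes b\|\le C(2^{-t}+\zeta)\quad\text{for all }t\ge0.$$
*The initialization takes time polynomial in $\mu$ and $n$. Each iteration solves one second-order cone program of polynomial size. If the initialization may use exhaustive search, then $\mu\ge L^c(s+\sigma)$ can replace (1).*

For the converse, let $b$ be independent of $(Q,h,w)$, with a uniformly random support of size $\sigma$ and independent uniform entries $\pm1/\sqrt\sigma$ on it. Let $\mathbb P_1$ be the resulting law of $(Q,y)$. Let $\mathbb P_0$ have the same two marginals, with $Q$ and $y$ independent.

**Theorem II.2.** *There is a universal constant $C$ with the following property. Let $D\ge1$, $\zeta\ge0$ and*
$$\min\{s^2,\sigma^2,n\}\ge CD^{16}\mu.\tag{2}$$
*Then every real polynomial $f(Q,y)$ of degree at most $D$ satisfies*
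$$|\mathbb E_1f-\mathbb E_0f|\le12D^2\sqrt{\frac{\mu}{\min\{\sigma^2,n\}}}\;\sqrt{\operatorname{Var}_0f}.$$

Even a weak estimate of the signal would solve this testing problem.

**Proposition II.3.** *Let $s\ge L^4$, $\zeta\le L^{-c}$ and $\mu\ge L^c(s+\sigma)$. Suppose an algorithm returns a $\sigma$-sparse unit vector $u$, with $|\langle u,b\rangle|\ge1/L$ with probability at least $1-\epsilon$ under $\mathbb P_1$. Then, with polynomial extra time, one can distinguish $\mathbb P_1$ from $\mathbb P_0$ with error probability at most $\epsilon+O(1/L)$.*

**Discussion.** The term $s+\sigma$ in (1) is unavoidable: $s\le\mu$ by definition, and a real $\sigma$-sparse signal needs of order $\sigma$ measurements even when $h$ is known. Theorem II.2 matches the remaining term up to logarithms for polylogarithmic $D$. If that term exceeds $\mu$ by a power of $\mu$, the theorem covers degrees up to a power of $\mu$. When $n$ is not the minimum in (1), the rates up to logarithms are as follows.

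| Regime | Theorem II.1 | HiHTP [2] |
|---|---|---|
| $s\le\sqrt\sigma$ | $\sigma$ | $s\sigma$ |
| $\sqrt\sigma\le s\le\sigma$ | $s^2$ | $s\sigma$ |
| $\sigma\le s\le\sigma^2$ | $\sigma^2$ | $s\sigma$ |
| $\sigma^2\le s$ | $s$ | $s\sigma$ |

For example, $s=\mu^{0.49}$ and $\sigma=\mu^{0.99}$ can be handled for any polynomial $n$ and large $\mu$, although $h\otimes b$ has about $\mu^{1.48}$ nonzero entries.

The guarantee of [2] is uniform over all filters and signals. Ours concerns a random filter and a fixed signal, and its logarithmic factors are much larger. Theorem II.2 is a statement about polynomials. Such bounds are standard evidence of computational hardness, but they do not prove it, and exceptions are known [22]. The theorem concerns the case $A=\mathrm{id}$ of the model $Q=UA$ in [1], and says nothing about specially designed encoders.

**Proof sketch.** On sparse test vectors, the back-projection of $y$ acts like $h\otimes b$. It therefore suffices to produce a short list of sparse vectors, one of which is weakly correlated with $h$. We obtain it from a spectral estimate of $b$, or from the largest entries of the autocorrelation of $y$.

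For the lower bound, the difficulty is that $y$ has dependent, non-Gaussian entries even under $\mathbb P_0$. We reduce the theorem to bounding the means of polynomials in $h$ that are sensitive to its Fourier phases. For a Gaussian filter these means would vanish. A Ward identity cancels the Gaussian contribution exactly and leaves a sum over connected graphs, which is controlled by powers of $\mu/s^2$.

## III. Proof of the recovery guarantee

We may assume that $L$ exceeds any given constant, since otherwise the probability bound is void. An event is *likely* if it has probability $1-O(1/L)$. The symbol $\lesssim$ hides universal constants, and $c$ is taken sufficiently large. Throughout this section $s\ge L^4$, $\zeta\le L^{-c}$ and $\mu\ge L^c(s+\sigma)$. Put
$$x=Qb,\qquad\delta=L^{-10},\qquad\kappa=10^{-3}.$$

Write $\hat a(l)=\sum_ka_ke^{-2\pi ikl/\mu}$, so that $\|a*z\|\le\|\hat a\|_\infty\|z\|$. Let $\mathcal H_k$ keep the $k$ entries of largest modulus, and set $\|a\|_{[k]}=\max\{\|a\|,\|a\|_1/\sqrt k\}$. We use two standard facts.

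* **(S1)** Every $a$ is a sum of $k$-sparse vectors whose norms add up to at most $2\|a\|_{[k]}$. Hence bounds for bilinear forms on sparse unit vectors extend to these norms, at the cost of a factor $4$.
* **(S2)** If $u$ is $k$-sparse and $|\langle a,z-u\rangle|\le\epsilon$ for all $2k$-sparse unit vectors $a$, then $\|\mathcal H_kz-u\|\le2\epsilon$.

Define the back-projection $Y\in\mathbb R^{\mu\times n}$ by $\langle a,Yv\rangle=\langle y,a*Qv\rangle$.

### A. Concentration

**Lemma III.1.** *It is likely that the following hold for all $a\in\mathbb R^\mu$ and $v\in\mathbb R^n$.*

(a) *$h$ is $2s$-sparse, $0.9\le\|h\|\le1.1$, $\|w\|\le2\zeta$, $\|\hat h\|_\infty\le L$, $\|\hat x\|_\infty\le L$ and $\|\hat y\|_\infty\le L^2$.*

(b) $|\langle a,Yv\rangle-\langle a,h\rangle\langle b,v\rangle|\le\delta\|a\|_{[s]}\|v\|_{[\sigma]}$.

(c) $\big|\|a*x+h*Qv\|^2-\|a\otimes b+h\otimes v\|^2\big|\le\delta(\|a\|_{[s]}+\|v\|_{[\sigma]})^2$.

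(d) *If $\|\hat a\|_\infty\le2L$ and $\|a\|\le2L^{-3}$, then $\|a*Qv\|\le\kappa\|v\|_{[\sigma]}$.*

*Proof.* The first three claims in (a) follow from Chebyshev's inequality. Given a support of size at most $2s$, the Fourier coefficients of $h,x,w$ are Gaussian with variance at most $2$. They are therefore likely all $O(\sqrt L)$, which gives the rest of (a).

By [23, Sec. 4], the map $a\mapsto a*x$ has restricted isometry constant of order $k$ at most $\epsilon$ with probability $1-\eta$, provided that $\mu\ge C\epsilon^{-2}k\max\{\log^2k\log^2\mu,\log\eta^{-1}\}$. Taking $k=2s$ and using polarization and (S1), it is likely that
$$|\langle a*x,a'*x\rangle-\langle a,a'\rangle|\le\delta^2\|a\|_{[s]}\|a'\|_{[s]}\quad\text{for all }a,a'.\tag{3}$$

Write $Q=xb^T+Q'\Pi$, where $\Pi=\mathrm{id}-bb^T$ and $Q'$ is a copy of $Q$ independent of $(h,x,w)$. Let $B$ be a $\mu\times\mu$ matrix determined by $(h,x,w)$. For fixed unit vectors $a,v$, the variable $\langle Ba,Q'\Pi v\rangle$ is conditionally Gaussian with variance at most $\|B\|^2/\mu$. A union bound over supports and $1/4$-nets shows that, likely,
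$$|\langle Ba,Q'\Pi v\rangle|\lesssim\|B\|\sqrt{(s+\sigma)L/\mu}\;\|a\|_{[s]}\|v\|_{[\sigma]}\quad\text{for all }a,v.\tag{4}$$
If $B$ is symmetric and $k\le\mu/L^2$, the same argument with the Hanson–Wright inequality [24] shows that, likely, all $k$-sparse unit vectors $v$ satisfy
$$\Big|\langle Q'\Pi v,BQ'\Pi v\rangle-\frac{\operatorname{tr}B}{\mu}\|\Pi v\|^2\Big|\lesssim\|B\|\sqrt{kL/\mu}.\tag{5}$$

For (b), expand
$$\langle a,Yv\rangle=\langle b,v\rangle\big(\langle h*x,a*x\rangle+\langle w,a*x\rangle\big)+\langle y,a*Q'\Pi v\rangle.$$
Apply (3), the bound $|\langle w,a*x\rangle|\le2L\zeta\|a\|$, and (4) with $\|B\|\le L^2$.

For (c), put $a'=a+\langle b,v\rangle h$. Then
$$a*x+h*Qv=a'*x+h*Q'\Pi v,\qquad\|a\otimes b+h\otimes v\|^2=\|a'\|^2+\|h\|^2\|\Pi v\|^2.$$
Expand the squared norm of the first expression. Its two squares are controlled by (3) and by (5) with $k=2\sigma$, and its cross term by (4).

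For (d), let $P_I$ project onto the real vectors with spectrum in a set $I=-I$. It has rank $|I|$. A standard Gaussian $i\times\sigma$ matrix has norm at most $\sqrt i+\sqrt\sigma+t$ with probability at least $1-e^{-t^2/2}$. Union bounds show that, likely, for all $I$ and $v$,
$$\|Qv\|\lesssim\|v\|_{[\sigma]},\qquad\|P_IQv\|\lesssim\sqrt{(|I|+\sigma)L/\mu}\;\|v\|_{[\sigma]}.$$
Take $I=\{l:|\hat a(l)|>L^{-1/2}\}$. Parseval's identity gives $|I|\le4\mu L^{-5}$. Thus
$$\|a*Qv\|\le L^{-1/2}\|Qv\|+2L\|P_IQv\|\lesssim L^{-1/2}\|v\|_{[\sigma]}.\qquad\square$$

### B. Recovery from a seed list

A *seed list* is a finite set $\mathcal G\subset\mathbb R^\mu$ of unit vectors such that $\|g\|_{[s]}\le L^2$ for all members and $|\langle g,h\rangle|\ge L^{-2}$ for at least one.

**Algorithm 1.**

1. Compute $\mathcal G$ by Lemma III.3 if $\min\{\sigma^2,n\}\le s^2$, and by Lemma III.4 otherwise.
2. Choose $g\in\mathcal G$ maximizing $\|\mathcal H_\sigma(Y^Tg)\|$. Normalize $\mathcal H_\sigma(Y^Tg)$ to obtain $b^0$.
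3. Let $h^0$ minimize $\|a-\mathcal H_{2s}(Yb^0)\|_{[s]}$ subject to $\|\hat a\|_\infty\le L$.
4. For $t\ge0$, put $\varepsilon_t=\max\{2^{-t}L^{-3},\zeta/\kappa\}$. Let $(h^{t+1},b^{t+1})$ minimize $\|g\|_1/\sqrt s+\|u\|_1/\sqrt\sigma$ over all $(g,u)$ with
$$\|y-g*Qb^t-h^t*Q(u-b^t)\|\le3\kappa\varepsilon_t,$$
$$\|\hat g\|_\infty\le L,\qquad\|g-h^t\|\le\varepsilon_t,\qquad\langle u,b^0\rangle=1.$$

**Lemma III.2.** *If the conclusions of Lemma III.1 hold and $\mathcal G$ is a seed list, then $\|h^t\otimes b^t-h\otimes b\|\lesssim\varepsilon_t$ for all $t$.*

*Proof.* By (b) and (S2), $\|\mathcal H_\sigma(Y^Tg)-\langle g,h\rangle b\|\lesssim L^{-8}$ for all $g\in\mathcal G$. The selected $g$ therefore has $|\langle g,h\rangle|\ge L^{-2}/2$, and $b^0$ is within $O(L^{-6})$ of $b$ or $-b$.

Put $\alpha=\langle b,b^0\rangle$, $\bar h=\alpha h$ and $\bar b=b/\alpha$. Then $\bar h\otimes\bar b=h\otimes b$ and $\langle\bar b,b^0\rangle=1$. We prove by induction that
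$$\|h^t-\bar h\|_{[s]}+\|b^t-\bar b\|_{[\sigma]}\le\varepsilon_t,\tag{6}$$
which implies the lemma.

By (b) and (S2), $\|\mathcal H_{2s}(Yb^0)-\bar h\|_{[s]}\lesssim\delta$. Since $\bar h$ is feasible in step 3, also $\|h^0-\bar h\|_{[s]}\lesssim\delta$. The vector $b^0-\bar b$ is $2\sigma$-sparse and has norm $O(L^{-6})$. This proves (6) for $t=0$.

Assume (6) for $t$. In step 4, the pair $(\bar h,\bar b)$ has residual $w+(\bar h-h^t)*Q(\bar b-b^t)$. By (a) and (d), the pair is feasible. Put
$$a=h^{t+1}-\bar h,\qquad v=b^{t+1}-\bar b,\qquad\Delta=\|a\|_{[s]}+\|v\|_{[\sigma]}.$$
Optimality and the sparsity of $(\bar h,\bar b)$ give $\|a\|_1/\sqrt s+\|v\|_1/\sqrt\sigma\le2(\sqrt2\|a\|+\|v\|)$. Hence $\Delta\le4(\|a\|+\|v\|)$.

Both pairs are feasible, so $\|a*Qb^t+h^t*Qv\|\le6\kappa\varepsilon_t$. Both $a$ and $h^t-\bar h$ meet the hypotheses of (d). Therefore
$$\|a*Q\bar b+\bar h*Qv\|\le7\kappa\varepsilon_t+\kappa\Delta.\tag{7}$$
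Since $\langle b^0,v\rangle=0$, we have $|\langle\bar b,v\rangle|\le L^{-3}\|v\|$. It follows that
$$\|a\otimes\bar b+\bar h\otimes v\|^2\ge\tfrac12(\|a\|^2+\|v\|^2)\ge\Delta^2/64.$$
By (c), applied to $(a/\alpha,\alpha v)$, the left side of (7) is at least $\Delta/10$. Thus $\Delta\le\varepsilon_t/2\le\varepsilon_{t+1}$. $\square$

### C. A seed from the signal

**Lemma III.3.** *If $\mu\ge L^c\min\{\sigma^2,n\}$, one can compute in polynomial time a single vector that likely forms a seed list.*

*Proof.* Let $\Sigma=Y^TY-\|y\|^2\,\mathrm{id}$, and let $B$ be the circulant matrix with eigenvalues $|\hat y(l)|^2$. Then $\|Yv\|^2=\langle Qv,BQv\rangle$, $\|B\|\le L^4$ and $\operatorname{tr}B/\mu=\|y\|^2$. With $\tau=\|y*x\|^2-\|y\|^2$,
$$\langle v,\Sigma v\rangle=\tau\langle b,v\rangle^2+2\langle b,v\rangle\langle Bx,Q'\Pi v\rangle+\big(\langle Q'\Pi v,BQ'\Pi v\rangle-\|y\|^2\|\Pi v\|^2\big).$$
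The entries of $\Pi Q'^TBx$ are conditionally Gaussian, and likely all $O(L^5\sqrt{L/\mu})$. Together with (5), this shows for any given $k\le\mu/L^2$ that all principal $k\times k$ submatrices of $\Sigma-\tau bb^T$ likely have norm $O(L^6\sqrt{k/\mu})$.

Up to an error $O(L^4\zeta)$, the number $\tau$ equals
$$\frac1\mu\sum_l|\hat h(l)|^2\big(|\hat x(l)|^4-|\hat x(l)|^2\big).$$
The $\hat x(l)$ are standard real or complex Gaussians, independent apart from conjugation. Given $h$, the sum has mean at least $\|h\|^2$ and variance $O(L^4/\mu)$. So $\tau\ge1/2$ is likely.

If $n\le\sigma^2$, put $\tilde\Sigma=\Sigma$ and use $k=n$. Otherwise put $\tilde\Sigma=\mathcal H_{\sigma^2}(\Sigma)$, and use $k=2$ and (S2). In both cases $\|\tilde\Sigma-\tau bb^T\|\le1/L$.

A leading right singular vector $z$ of $\tilde\Sigma$ is then within $O(1/L)$ of $\pm b$, and so is $u=\mathcal H_\sigma z$. By (b) and (S2), $\mathcal H_{2s}(Yu)$ is within $O(1/L)$ of $\pm h$. We normalize it. $\square$

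### D. A seed from the filter

**Lemma III.4.** *If $\mu\ge L^cs^2$, one can compute from $y$, in polynomial time, at most $\mu^2$ vectors that likely form a seed list.*

*Proof.* Put $T=\operatorname{supp}h$ and $p=s^2/\mu\le L^{-c}$. Define
$$r(d)=\sum_kh_kh_{k+d},\qquad\tilde r(d)=\sum_ky_ky_{k+d},\qquad E=\{d\ne0:|\tilde r(d)|\ge1/(2s)\}.$$
Let $\nu=\lceil\log\mu/(200\log L)\rceil$ and $m=11\nu\le L$.

Consider all tuples $A=(a_1,\dots,a_m)$ in which $a_1\in[\mu]$ is arbitrary and each $a_e-a_1$, $e\ge2$, is among the $\lfloor L^9\rfloor$ nonzero lags with largest $|\tilde r|$. There are at most $\mu L^{99\nu}\le\mu^2$ such tuples. Set
$$g_A(k)=\begin{cases}\operatorname{sign}\tilde r(k-a_1)&\text{if }k-a_e\in E\text{ for all }e\le m,\\0&\text{otherwise.}\end{cases}$$
The list consists of the normalizations of those $g_A$ whose support has between $1$ and $L^3s$ elements. They satisfy $\|g\|_{[s]}\le L^2$. We show that the positions of the $m$ largest taps give a suitable member.

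*Step 1: the autocorrelation is accurate.* Given $h$, the vector $y$ is centered Gaussian with covariance of norm $O(L^2/\mu)$. For $d\neq0$, the mean of $\tilde r(d)$ is $r(d)$. By the Hanson–Wright inequality, it is likely that
$$|\tilde r(d)-r(d)|\le CL^2\sqrt{L/\mu}\le1/(4s)\quad\text{for all }d\ne0.\tag{8}$$
In particular $E\subseteq T-T$.

*Step 2: few lags are very large.* Let $\theta=2\log s-6\log L$, so that $2\log L\le\theta\le2L$. Fix $d$ with $2d\ne0$. Split $T$ into maximal progressions with difference $d$, and let $V$ be the union of those of length at least two. Then
$$s|r(d)|\le\sum_{k\in V}\gamma_k^2,$$
and the right side may be halved if no progression has length at least three. For $z\le4L$, the exponential moment with parameter $(1-1/L)/2$ gives
$$\mathbb P\Big(\sum_{k\in V}\gamma_k^2\ge z\,\Big|\,T\Big)\le e^2L^{|V|/2}e^{-z/2}.$$

Put $z_\ell=\mu(\sqrt L\,s/\mu)^\ell$. Sum $L^{|V|/2}\,\mathbb P(V\subseteq T)$ over all families of disjoint progressions of length at least two, with union $V$, that have a member of length at least $\ell_0\in\{2,3\}$. The result is at most
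$$\Big(\sum_{\ell\ge\ell_0}z_\ell\Big)\exp\Big(\sum_{\ell\ge2}z_\ell\Big)\lesssim z_{\ell_0}.$$
Consequently
$$\mathbb P\big(s|r(d)|\ge\theta-1\big)\lesssim z_2e^{-\theta}+z_3e^{-\theta/2}\lesssim L^7/\mu.$$
At most one nonzero lag has $2d=0$. By Markov's inequality, it is likely that at most $L^9$ nonzero lags have $s|r(d)|\ge\theta-1$. By (8), every nonzero lag with $s|r(d)|\ge\theta$ is then among those used to form the tuples.

*Step 3: the largest taps give a correlated vector.* The number of taps with $\gamma_k^2\ge\theta$ is binomial with mean $\gtrsim se^{-\theta/2}/\sqrt\theta\gtrsim L^{5/2}$. It is thus likely at least $m$. It is also likely that at least $s/4$ taps have $|\gamma_k|\ge1$, and that $\|h\|_\infty\le L/\sqrt s$.

Condition on the number $s'\le2s$ of taps and on their values, listed by decreasing modulus. Their positions $t_1,\dots,t_{s'}$ are a uniform sample without replacement. At a cost $O(p)$ in probability, we may estimate events about the positions as if they were independent and uniform. Take $A=(t_1,\dots,t_m)$.

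Call an index $i$ *clean* if, for every $e\le m$ with $e\ne i$, the difference $t_i-t_e$ has no other representation $t_j-t_{j'}$. Each competing equation has probability at most $2/\mu$. So a given index fails to be clean with probability at most $8mp$. It is therefore likely that $1,\dots,m$ are clean and that at most $s/L^2$ indices are not.

For $2\le e\le m$ we then have $s|r(t_e-t_1)|\ge\theta$, so $A$ is one of the tuples considered. For clean $i>m$ we have $r(t_i-t_e)=h_{t_i}h_{t_e}$. By (8), $g_A(t_i)$ is either zero or $\operatorname{sign}(h_{t_1}h_{t_i})$, and it is nonzero if $|h_{t_i}|\ge1/\sqrt s$. Also $g_A(t_e)=0$ for $e\le m$. Hence
$$|\langle g_A,h\rangle|\ge\frac{s/4-m-s/L^2}{\sqrt s}-\frac{s}{L^2}\cdot\frac L{\sqrt s}\ge\frac{\sqrt s}5.\tag{9}$$

*Step 4: this vector is sparse.* If $g_A(k)\ne0$, then for each $e\le m$ there are $i_e\ne j_e$ with
$$k-t_e=t_{i_e}-t_{j_e}.\tag{10}$$
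At most $4m^2s$ values of $k$ admit such an equation with $i_e\le m$ or $j_e\le m$. For any other $k$, the pairs $(j_e,i_e)$ form $m$ directed edges on the indices larger than $m$.

Suppose four of these edges share a head, or four share a tail. Then, for some $z\in[\mu]$ and a common sign, four distinct positions $z\pm t_e$ are occupied by indices larger than $m$. The probability that this happens for any $z$ is at most $2\mu m^4(2s/\mu)^4=O(1/L)$.

Outside that event each edge meets at most ten others, so there are $\nu$ disjoint edges. For fixed $k$, the probability that $\nu$ disjoint edges satisfy their equations (10) is at most
$$\binom m\nu(4p)^\nu\le(120p)^\nu\le L^{-200\nu}\le1/\mu.$$
It is likely that at most $s$ values of $k$ have this property. Thus $|\operatorname{supp}g_A|\le5m^2s\le L^3s$. By (9), the normalization of $g_A$ has inner product at least $1/(12m)\ge L^{-2}$ with $h$ in modulus. $\square$

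*Proof of Theorem II.1.* Combine Lemmas III.1–III.4. For the last assertion, maximize $\langle a,Yv\rangle$ over $2s$-sparse unit vectors $a$ and $\sigma$-sparse unit vectors $v$, by trying all supports. By (b), the maximizing $a$ has $|\langle a,h\rangle|\ge1/2$ and forms a seed list. $\square$

*Proof of Proposition II.3.* Decide for $\mathbb P_1$ if $\|\mathcal H_{2s}(Yu)\|\ge1/(2L)$. Under $\mathbb P_1$, (a) and (b) give this inequality whenever $|\langle u,b\rangle|\ge1/L$. Under $\mathbb P_0$, the proof of (4) applies with $Q$ in place of $Q'\Pi$. The statistic is then likely at most $\delta$ for all $\sigma$-sparse unit vectors $u$. $\square$

## IV. Proof of the lower bound

We regard a complex polynomial $\Psi$ in $h$ as a polynomial in the variables $H_l=\hat h(l)$, $l\in[\mu]$. Write $\partial_l=\partial/\partial H_l$, and $\partial_{\mathbf l}=\partial_{l_1}\cdots\partial_{l_j}$ for a tuple $\mathbf l$.

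The *charge* of a tuple or multiset $\beta$ of frequencies is the vector $\chi(\beta)$ whose $l$-th entry is the multiplicity of $l$ minus that of $-l$. A polynomial has charge $\chi$ if all its monomials $\prod_{l\in\alpha}H_l$ have $\chi(\alpha)=\chi$. In that case $\partial_{\mathbf l}\Psi$ has charge $\chi-\chi(\mathbf l)$. The central quantity is
$$\rho_\beta=\sup\big\{|\mathbb E\Psi|:\ \deg\Psi\le D,\ \Psi\text{ has charge }\chi(\beta),\ \mathbb E|\Psi|^2\le1\big\}.$$

### A. Two properties of the filter

**Lemma IV.1.** *If $\deg\Psi\le D$ and $0\le J\le D$, then*
$$\sum_{\mathbf l\in[\mu]^J}|\mathbb E\,\partial_{\mathbf l}\Psi|^2\le(2D^3)^J\,\mathbb E|\Psi|^2.$$

*Proof.* Put $q=s/\mu$ and $\eta=1/(2D^2)$. Let $Z=\xi\gamma$ be distributed as $\sqrt s\,h_0$, and let $\psi$ be a univariate polynomial of degree at most $D$. Its Hermite expansion gives $\mathbb E|\psi^{(j)}(\gamma)|^2\le D^j\operatorname{Var}\psi(\gamma)$ for $j\ge1$. Normalized Hermite polynomials have modulus at most one at zero, so $|\psi^{(j)}(0)|^2\le D\,\mathbb E|\psi^{(j)}(\gamma)|^2$. Hence $|\mathbb E\psi^{(j)}(Z)|^2\le D^{j+1}\operatorname{Var}\psi(\gamma)$, and
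$$\sum_{j\ge1}\frac{(\eta q)^j}{j!}|\mathbb E\psi^{(j)}(Z)|^2\le D(e^{\eta qD}-1)\operatorname{Var}\psi(\gamma)\le q\operatorname{Var}\psi(\gamma)\le\operatorname{Var}\psi(Z).$$
The last step is the law of total variance.

Add the term $j=0$ and rescale. This shows that
$$\psi\mapsto\Big(\sqrt{(\eta/\mu)^j/j!}\;\mathbb E\psi^{(j)}(h_0)\Big)_{j\ge0}$$
is a contraction from the polynomials of degree at most $D$ in $L^2(h_0)$ to $\ell_2$. Its $\mu$-fold tensor power is also a contraction. Keeping only derivatives of total order $J$ gives
$$\frac{(\eta/\mu)^J}{J!}\sum_{\mathbf k\in[\mu]^J}\Big|\mathbb E\frac{\partial^J\Psi}{\partial h_{k_1}\cdots\partial h_{k_J}}\Big|^2\le\mathbb E|\Psi|^2.$$
By Parseval's identity, this sum equals $\mu^J\sum_{\mathbf l}|\mathbb E\partial_{\mathbf l}\Psi|^2$. Finally, $J!\,\eta^{-J}\le(2D^3)^J$. $\square$

Let $Z_j(l)$ be the set of tuples in $[\mu]^j$ with first entry $l$ and sum zero.

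**Lemma IV.2.** *There are numbers $c_j$ with $|c_j|\le6^js^{1-j/2}$ such that every polynomial $\Psi$ of charge $\chi$ satisfies, for all $l$,*
$$\chi_l\,\mathbb E\Psi=\sum_{j=4,6,\dots}c_j\Big(\sum_{\mathbf l\in Z_j(l)}\mathbb E\,\partial_{\mathbf l}\Psi-\sum_{\mathbf l\in Z_j(-l)}\mathbb E\,\partial_{\mathbf l}\Psi\Big).$$

*Proof.* For a polynomial $F$, the moment–cumulant formula gives the finite expansion
$$\mathbb E[H_lF]=\sum_{j\ge1}\frac1{(j-1)!}\sum_{l_2,\dots,l_j}\operatorname{cum}(H_l,H_{l_2},\dots,H_{l_j})\,\mathbb E[\partial_{l_2}\cdots\partial_{l_j}F].$$
Since the $h_k$ are i.i.d., the joint cumulant equals $\mu\operatorname{cum}_j(h_0)$ if the frequencies sum to zero, and vanishes otherwise. Odd cumulants vanish. Put $c_j=\mu\operatorname{cum}_j(h_0)/(j-1)!$, and apply the expansion to both terms of
$$\chi_l\Psi=H_l\partial_l\Psi-H_{-l}\partial_{-l}\Psi.$$
The two contributions with $j=2$ both equal $\mathbb E\partial_l\partial_{-l}\Psi$ and cancel. This proves the identity.

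The cumulant $\operatorname{cum}_j(\xi\gamma)$ is a sum over partitions $P$ of $j$ points into even blocks. Each term has modulus $(|P|-1)!\,q^{|P|}\prod_{B\in P}(|B|-1)!!$, where $q=s/\mu$. Counting perfect matchings together with ordered partitions of their pairs bounds the sum by $q\,(j-1)!!\,(j/2)^{j/2}\le qj^j$. Thus $|c_j|\le je^js^{1-j/2}\le6^js^{1-j/2}$. $\square$

### B. Means of charged polynomials

**Lemma IV.3.** *If $s^2\ge CD^{16}\mu$ and $1\le t\le D$, then*
$$\sum_{|\beta|=t}\rho_\beta^2\le4(3D\sqrt\mu)^t,$$
*where the sum is over multisets of $t$ frequencies.*

*Proof. Step 1: expansion.* Let $\Psi$ have degree at most $D$ and charge $\chi=\chi(\beta)$. If $\chi\ne0$, apply Lemma IV.2 at the first $l$ with $\chi_l\ne0$, and divide by the integer $\chi_l$. Note that $2l\neq0$ for this $l$. Repeat for every resulting derivative whose charge is nonzero. Derivatives of order above $D$ vanish, so the process ends.

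This writes $\mathbb E\Psi$ as a combination of terms $\mathbb E\,\partial_{\mathbf l^1}\cdots\partial_{\mathbf l^v}\Psi$, indexed by *paths* $(\mathbf l^1,\dots,\mathbf l^v)$. The set of paths depends only on $\beta$. If $\chi(\beta)=0$, it consists of the empty path. Every path has these properties:

1. Each $\mathbf l^i$ has length $j_i\ge4$ and sum zero, and $J=\sum_ij_i\le D$.
2. $\sum_i\chi(\mathbf l^i)=\chi(\beta)$.
3. The first entry $l$ of $\mathbf l^i$ has $2l\ne0$, and $l$ or $-l$ occurs in $\beta$ or in an earlier tuple.

The coefficient of a path has modulus at most $6^Js^{v-J/2}$. Let $N_\beta(\mathbf j)$ count the paths of *shape* $\mathbf j=(j_1,\dots,j_v)$. Paths of one shape are distinct elements of $[\mu]^J$. By the Cauchy–Schwarz inequality and Lemma IV.1,
$$\rho_\beta\le\sum_{\mathbf j}6^Js^{v-J/2}(2D^3)^{J/2}N_\beta(\mathbf j)^{1/2}.$$
At most $2^J$ shapes have total length $J$, so $\sum_{\mathbf j}4^{-J}\le2$. Another application of Cauchy–Schwarz gives
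$$\rho_\beta^2\le2\sum_{\mathbf j}(288D^3)^Js^{2v-J}N_\beta(\mathbf j).\tag{11}$$

*Step 2: every path gives a connected graph.* Take vertices $0,1,\dots,v$. Attach to vertex $0$ half-edges labelled $-l$ for $l\in\beta$, in a fixed order. Attach to vertex $i\geq1$ half-edges labelled by the entries of $\mathbf l^i$. By property 2, the half-edges with $2l\ne0$ can be paired so that paired labels are opposite. Choose a pairing whose multigraph has the fewest components. We claim that it is connected.

Otherwise, take a component $K$ that misses vertex $0$, and let $i$ be its smallest vertex. The first half-edge of $i$, with label $l$, lies on an edge $e$ of $K$. By property 3, an edge $e'$ outside $K$ also carries the labels $\pm l$.

The edge $e$ is not a bridge. If it were, adding the zero-sum conditions on one side of it would express $\pm l$ as a sum of unpaired labels, and this would force $2l=0$. Now exchange partners between $e$ and $e'$. The connected graph $K-e$ becomes joined to both endpoints of $e'$. The number of components drops, which is a contradiction.

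*Step 3: counting.* Fix $t$ and $\mathbf j$. For each half-edge, specify either its partner or one of the at most two labels with $2l=0$. There are at most $(t+J+1)^{t+J}\le(3D)^{t+J}$ specifications.

For a connected one, choose a spanning tree. It has $v$ edges. The labels outside the tree determine those on the tree, by the zero-sum conditions at $1,\dots,v$, applied from the leaves towards vertex $0$. There are at most $(t+J)/2$ edges in all, and the labels determine $\beta$ and the path. Therefore
$$\sum_{|\beta|=t}N_\beta(\mathbf j)\le(3D)^{t+J}\mu^{(t+J)/2-v}.$$
Inserting this in (11) gives
$$\sum_{|\beta|=t}\rho_\beta^2\le2(3D\sqrt\mu)^t\sum_{\mathbf j}(864D^4)^J\Big(\frac\mu{s^2}\Big)^{J/2-v}.$$
Since all $j_i\ge4$, we have $J/2-v\ge J/4$. For $C\ge3456^4$, each summand is at most $4^{-J}$, and the last sum is at most $2$. $\square$

### C. Proof of Theorem II.2

Averaging $f$ over $w$ preserves both means and increases neither the degree nor the variance. We may therefore assume $\zeta=0$.

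Let $x\sim\mathcal N(0,\mathrm{id}/\mu)$ be independent of $(Q,h,b)$. Then $(Q,h*x)$ has law $\mathbb P_0$. For a multiset $\beta$ of frequencies, let $\phi_\beta(x)$ be the normalized Wick product of the $\hat x(l)$, $l\in\beta$. These polynomials form an orthonormal basis, and Wick's formula [25] gives, for unit vectors $b,b'$,
$$\mathbb E_Q\big[\phi_\beta(Qb)\overline{\phi_{\beta'}(Qb')}\big]=\mathbf 1_{\beta=\beta'}\,\langle b,b'\rangle^{|\beta|}.$$
Hence the functions $\Phi_\beta(Q)=\mathbb E_b\phi_\beta(Qb)$ are orthogonal. Their squared norms are $\alpha_{|\beta|}$, where $\alpha_t=\mathbb E\langle b,b'\rangle^t$ for independent signals $b,b'$.

Omit all $\beta$ with $\alpha_{|\beta|}=0$, and put
$$f_\beta(y)=\alpha_{|\beta|}^{-1/2}\,\mathbb E_Q[f(Q,y)\Phi_\beta(Q)].$$
Bessel's inequality gives $\sum_\beta\mathbb E_0|f_\beta|^2\le\mathbb E_0f^2$. Expand the polynomial $z\mapsto f(Q,h*z)$ in the basis $(\phi_\beta)$, substitute $z=Qb$, and take expectations. The empty multiset contributes $\mathbb E_0f$, so
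$$\mathbb E_1f-\mathbb E_0f=\sum_{1\le|\beta|\le D}\sqrt{\alpha_{|\beta|}}\;\mathbb E\Psi_\beta(h),\qquad\Psi_\beta(h)=\mathbb E_x\big[f_\beta(h*x)\overline{\phi_\beta(x)}\big].\tag{12}$$
The polynomial $\Psi_\beta$ has degree at most $D$, and $\mathbb E|\Psi_\beta|^2\le\mathbb E_0|f_\beta|^2$ by Cauchy–Schwarz.

It also has charge $\chi(\beta)$. To see this, take real phases with $\vartheta_{-l}=-\vartheta_l$, and let $U$ multiply the $l$-th Fourier coefficient by $e^{i\vartheta_l}$. This real orthogonal map preserves the law of $x$. It satisfies $(Uh)*x=h*(Ux)$ and multiplies $\phi_\beta$ by $\exp(i\sum_{l\in\beta}\vartheta_l)$. Thus $\Psi_\beta(Uh)=\exp(i\sum_{l\in\beta}\vartheta_l)\Psi_\beta(h)$ for all such phases, which is the claim.

By (12), Cauchy–Schwarz and Lemma IV.3,
$$|\mathbb E_1f-\mathbb E_0f|^2\le4\,\mathbb E_0f^2\sum_{t=1}^D\alpha_t(3D\sqrt\mu)^t.\tag{13}$$

It remains to bound $\alpha_t$, which vanishes for odd $t$. Let $K$ be the size of the common support of $b$ and $b'$, and put $\lambda=\sigma^2/n$. The $j$-th factorial moment of $K$ is at most $\lambda^j$. A set of size $u$ has at most $\binom uju^{u-j}$ partitions into $j$ blocks, so $\mathbb EK^u\le(\lambda+u)^u$. Given $K$, the variable $\sigma\langle b,b'\rangle$ is a sum of $K$ independent signs. With $\omega=\min\{\sigma^2,n\}$, we obtain for even $t\le D$
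$$\alpha_t\le\sigma^{-t}t^{t/2}(\lambda+t/2)^{t/2}\le(2D^2/\omega)^{t/2}.$$

The sum in (13) is thus at most $\sum_{u\ge1}(18D^4\mu/\omega)^u$, which is at most $36D^4\mu/\omega$ by (2). Applying (13) to $f-\mathbb E_0f$ proves the theorem. $\square$

## V. Multiuser case

In the multi-antenna model of [1], the receiver observes
$$y_j=\sum_{i=1}^NW_{j,i}\,h_i*(Q_ib_i),\qquad j=1,\dots,M,$$
with a known matrix $W$. A fixed, unknown set of at most $S$ users is active, and $b_i=0$ for the others. Assume that the users are independent and that the active ones follow the model of Sec. II without noise.

**Corollary V.1.**

(i) *Suppose that $W$ has restricted isometry constant $\delta_{2S}(W)<\sqrt2-1$, that $s\ge L^4$, and that (1) holds. Then each active user is recovered as in Theorem II.1, with probability at least $1-C/L$ per user.*

(ii) *Suppose that (2) holds and that a given active user has a random signal as in Theorem II.2. Under $\mathbb P_0$, let this user transmit with an independent copy of its encoder. Then, for every $M$ and $W$, the bound of Theorem II.2 holds for all polynomials of degree at most $D$ in the $Q_i$ and $y_j$.*

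*Proof.* For each time $k$, the vector $(y_j(k))_j$ is the image under $W$ of the $S$-sparse vector $([h_i*Q_ib_i]_k)_i$. Under the stated condition, $\ell_1$-minimization recovers every $S$-sparse vector [26]. This separates the users, and Theorem II.1 gives (i).

For (ii), every $y_j$ is an affine function of the given user's convolution. Averaging over the other users leaves a polynomial of degree at most $D$ in that convolution and its encoder. This preserves both means and does not increase the variance, so Theorem II.2 applies. $\square$

## Conclusion

For Gaussian encoders and Bernoulli–Gaussian filters, we have shown that length $s+\sigma+\min\{s^2,\sigma^2,n\}$ suffices for efficient recovery up to logarithms, when $s$ and the signal-to-noise ratio are at least polylogarithmic. The last term is necessary for low-degree tests, while exhaustive search does without it. This gives rigorous evidence that the hierarchical relaxation loses only logarithms when $s\approx\sigma$ and $n\ge\sigma^2$. It also shows that the product rate can be improved by a polynomial factor when the sparsities are unbalanced powers of $\mu$. Sharp logarithmic factors and hardness beyond polynomial tests remain open.
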